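\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MDS}{\mathrm{MDS}}

\begin{document}

\title{Design and Worst-Case Communication Limits of Hierarchical Gradient Coding with\\Arbitrary Data Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge nodes relieve the master of a distributed learning system, but an edge node that straggles takes all of its workers with it. Without edge nodes, the communication cost of gradient coding equals the cut-set bound for every data placement. We show that this fails in hierarchical systems, and we determine by how much. Consider $n$ edge nodes with $m$ workers each, where $s_e\ge1$ edge nodes and $s_w$ workers per edge node may straggle, and let $\mu=\min\{s_e,n-s_e,m-s_w\}$. For every placement, we construct linear codes that meet the cut-set bound with no loss on the edge-to-master links and a factor of at most $\ln\mu+2$ on the worker links. Conversely, we give a placement on which the worker links must lose a factor of at least $\ln\mu-2$. The converse covers real linear codes and arbitrary codes over finite fields. The loss multiplies across layers. For fixed depth $L$, fan-in $n\to\infty$ and a fixed straggling fraction in the upper layers, and large enough worker clusters, the worst-case factor is $(1+o(1))(\ln n)^{L-1}$. With growing depth, it can be polynomial in the number of workers. For two layers with equal clusters and a freely chosen placement, we obtain the exact trade-off among computation, straggler tolerance and communication. For a prescribed placement, we prove that tightness of the cut-set bound is undecidable, even with a single edge straggler.
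\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a large model by distributed gradient descent requires a master to collect, in every iteration, the sum of partial gradients computed by many workers. This step is slowed down both by stragglers and by the length of the messages. Gradient coding \cite{tandon} handles stragglers by storing each sub-dataset on several workers, and the same redundancy can be used to shorten the messages \cite{ye}.

For the worker-master architecture, the optimal message length is known. If the least replicated sub-dataset has $r$ copies and $s$ workers may straggle, then each worker needs to send a fraction $1/(r-s)$ of a gradient, however irregular the data placement is \cite{jahani}. This is the \textit{cut-set bound}. It only says that the surviving holders of each sub-dataset must be able to carry its gradient, so it would apply even if the stragglers were announced in advance.

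In edge learning, workers reach the master through edge nodes, which can straggle as well. Tang et al.\ \cite{tang} studied gradient coding with stragglers in both layers, and derived the computational load needed when every message is as long as a gradient. They left open the treatment of unbalanced workloads and the trade-off with communication cost. Gholami et al.\ \cite{gholami} then gave a code for arbitrary placements by concatenating two single-layer codes, each tuned to the smallest replication in its layer. That code meets the cut-set bound when all sub-datasets are replicated in the same regular pattern. General placements raise two difficulties.
\begin{itemize}
\item First, sub-datasets can be equally well protected in very different ways. One may have many copies under a few edge nodes, and another a few copies under many edge nodes. A single concatenation has to assume the worst of both patterns, and it then wastes almost all of the redundancy.
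\item Second, counting copies cannot tell whether this conflict is real, because it examines one sub-dataset at a time. A stronger converse has to use the fact that the same messages serve all sub-datasets under all straggler patterns.
\end{itemize}

We show that the conflict is real, and we find its worst-case cost. Our contributions are as follows.
\begin{itemize}
\item For two-layer systems with equal clusters, we determine the worst-case ratio between the optimal worker rate and the cut-set bound to within an additive constant. It lies between $\ln\mu-2$ and $\ln\mu+2$, where $\mu=\min\{s_e,n-s_e,m-s_w\}\ge1$ (Theorem~\ref{th:two}). The upper bound comes from a superposition code that applies to every placement. The lower bound also holds for nonlinear codes over finite fields.
\item We prove that the losses of successive layers multiply (Theorem~\ref{th:multi}). The bounds match asymptotically for fixed depth, a fixed straggling fraction and large worker clusters. In some deep systems with $W$ workers, the cut-set bound is off by a factor of at least $W^{0.13}/2$.
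\item For two layers with equal clusters and a placement that may be designed, we give the exact trade-off among computational load, straggler tolerance and the rates of both hops (Corollary~\ref{co:load}).
\item We prove that no algorithm can decide whether the cut-set bound is tight for a given placement, even if only one edge node and no worker may straggle (Theorem~\ref{th:und}).
\end{itemize}

\textbf{Roadmap}. Section~\ref{sec:model} gives the model and states the results. Section~\ref{sec:code} constructs the superposition code, and Section~\ref{sec:conv} proves the converse bounds. Section~\ref{sec:rel} discusses related works, and Section~\ref{sec:end} concludes. The appendices contain the multi-layer code and the undecidability proof.

\section{System Model and Communication Trade-off}\label{sec:model}
In this section, we define the problem, record the cut-set bound, and state how far it is from the optimum.

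\textbf{Notation}. We write $[x]=\{1,\dots,x\}$, with $[0]=\emptyset$, and $x^+=\max\{x,0\}$. The harmonic numbers are $h_d=\sum_{j=1}^d1/j$. For a set function $F$, we put $F(A\mid B)=F(A\cup B)-F(B)$. The values $F(\{v\}\mid B)$ with $v\notin B$ are the \textit{marginals} of $F$. The function is \textit{submodular} if its marginals do not increase when $B$ grows.

\subsection{System Model}
We use the architecture of \cite{tang}. The master is connected to edge nodes $E_1,\dots,E_n$, and $E_i$ serves a \textit{cluster} of $m_i$ workers. The set of all workers is $\W$, and $W=|\W|$. The data consists of sub-datasets $\D_1,\dots,\D_K$ with partial gradients $g_k\in\F^N$, and the master needs $g=\sum_kg_k$. A \textit{placement} is an arbitrary list of sets $S_1,\dots,S_K\subseteq\W$, where $S_k$ contains the \textit{holders} of $\D_k$. We denote by $r_{ik}$ the number of holders of $\D_k$ in cluster $i$.

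Without knowing who will straggle, each worker $v$ sends its edge node a message $X_v$ of at most $R_wN$ symbols, computed from the $g_k$ with $v\in S_k$. From the messages of any $m_i-s_w$ of its workers, $E_i$ computes a message of at most $R_eN$ symbols. From the messages of any $n-s_e$ edge nodes, the master must recover $g$ exactly. Here $s_e<n$ and $s_w<\min_im_i$, and we put
\[
f_e=n-s_e,\qquad f_w=\max_im_i-s_w .
\]

A \textit{code} is of one of two kinds. Either $\F$ is a finite field and all maps are arbitrary, or $\F=\mathbb R$ and all maps are linear for each straggler pattern. A pair $(R_e,R_w)$ is \textit{achievable} if it admits a code for some $\F$ and $N$. Longer gradients are cut into blocks of length $N$. The codes that we construct for Theorems~\ref{th:two} and~\ref{th:multi} are linear, and they exist over $\mathbb R$ and over every sufficiently large finite field.

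For finite $\F$, let $H$ denote entropy to the base $|\F|^N$, with the $g_k$ independent and uniform. For $\F=\mathbb R$, let $H$ denote the rank of the coefficient matrix divided by $N$. In both cases $H$ is monotone and submodular, $H(g_k)=1$, and $H(X_v)\le R_w$.

We also consider $L$-layer systems. The master forms layer $0$, and the workers form layer $L$. Each node of layer $\ell-1$ has $n_\ell$ children and must be able to act on any $f_\ell=n_\ell-s_\ell\ge1$ of them.

For a placement in a system of any depth, let $R_w^*$ be the infimum of the worker rates of all codes, with no limit on the other links. Let $\kappa$ be the smallest number of holders of a sub-dataset that remain connected to the master, over all sub-datasets and all straggler patterns. A code exists only if $\kappa\ge1$, which we assume throughout.

\subsection{Communication Trade-off}
We start with the standard cut-set argument.

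\begin{lemma}\label{le:cut}
In a two-layer system, put $a_{ik}=\min\{R_e,\,R_w(r_{ik}-s_w)^+\}$. Every achievable pair satisfies
\begin{equation}\label{eq:cut}
\sum_{i\notin T}a_{ik}\ge1\quad\text{for all }k\text{ and all }T\subseteq[n],\ |T|=s_e .
\end{equation}
In a system of any depth, $R_w^*\ge1/\kappa$.
\end{lemma}
\begin{proof}
Let the edge nodes in $T$ straggle, together with as many holders of $\D_k$ as allowed in each cluster. Condition on all partial gradients other than $g_k$. The message of $E_i$ then has entropy at most $a_{ik}$, while $g$ still has entropy $1$. This gives (\ref{eq:cut}). Under the same conditioning, in any system, the messages of the connected holders of $\D_k$ determine $g$. Hence $\kappa R_w\ge1$.
\end{proof}

The \textit{worst-case gap} of a system is
\[
\Gamma=\sup_{\text{placements}}\kappa R_w^* .
\]
Single-layer systems have $\Gamma=1$ \cite{jahani}. Our first theorem gives the answer for two layers.

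\begin{theorem}\label{th:two}
Consider a two-layer system with $s_e\ge1$, and let $\mu=\min\{s_e,f_e,f_w\}$.
\begin{enumerate}
\item[(a)] For every placement and every rational pair $(R_e,R_w)$ that satisfies (\ref{eq:cut}), a linear code achieves
\[
\big(R_e,\ (\ln\mu+2)R_w\big).
\]
\item[(b)] Suppose that all clusters have the same size. There is a placement, with the same load on every worker, for which $(1,1/\mu)$ satisfies (\ref{eq:cut}) but
\[
R_w^*\ge\frac{\ln\mu-2}{\mu}.
\]
\end{enumerate}
In particular, $|\Gamma-\ln\mu|\le2$ for equal clusters.
\end{theorem}

Part (b) allows unlimited edge-to-master links, so the loss cannot be moved to the other hop. Section~\ref{sec:levels} shows that there is no loss when $s_e=0$. Applying this to the surviving part of a system shows that (\ref{eq:cut}) would be tight if the stragglers were known in advance. The factor $\ln\mu$ is therefore the cost of not knowing them.

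The placement in part (b) has exponentially many sub-datasets. The following smaller placement already has a logarithmic gap.

\textbf{Example 1}: Let $s=2^q$ with $q\ge1$. Take $n=2s$ edge nodes with $s$ workers each, $s_e=s$ and $s_w=0$. Call the first $s$ edge nodes left nodes and the others right nodes. For each $t\in\{1,2,4,\dots,s\}$, put $d=s/t$ and cut $[s]$ into $d$ consecutive intervals of length $t$. Create one sub-dataset for each ordered pair $(\alpha,\beta)$ of these intervals and each $i\in\{0,d,\dots,s-d\}$. Its holders are the workers with index in $\alpha$ under the first $i+d$ left nodes, and the workers with index in $\beta$ under the first $s-i$ right nodes.

There are $s(2s-1)<W$ sub-datasets. Each has $t$ holders in each of $s+d$ clusters, so $\kappa=dt=s$. We will show that
\begin{equation}\label{eq:ex}
\frac{q+2}{4s}\le R_w^*\le\frac{q+2}{2s},
\end{equation}
and that the upper bound is achieved with $R_e=1$.

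For comparison, let $r_1$ be the least number of clusters that hold a sub-dataset, and let $r_{2,i}$ be the least positive value of $r_{ik}$. The code of \cite{gholami} has $R_e=1/(r_1-s_e)$ and worker rate $R_e/(r_{2,i}-s_w)$ in cluster $i$. In this example, all of these rates equal $1$. They are stated in \cite[Theorem~1]{gholami} to be optimal for every placement, but (\ref{eq:ex}) shows that the worker rate can be too large by a factor of order $s/\log s$.

A designer who controls the placement can avoid the loss. Let $D$ be the largest number of sub-datasets held by one worker.

\begin{corollary}\label{co:load}
Let all clusters have $m$ workers, and let $R_e,R_w>0$ be rational. The least computational load $D/K$, over all $K$ and all placements for which $(R_e,R_w)$ is achievable, equals
\[
\frac1{nm}\min\sum_{i=1}^nr_i .
\]
The minimum is over all integers $0\le r_1\le\dots\le r_n\le m$ with
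\[
\sum_{i=1}^{n-s_e}\min\{R_e,\,R_w(r_i-s_w)^+\}\ge1 .
\]
If there are no such integers, then no placement achieves $(R_e,R_w)$.
\end{corollary}

The proof is in Section~\ref{sec:levels}. At $R_e=R_w=1$, the formula reduces to the load $(s_e+1)(s_w+1)/(nm)$ of \cite{tang}. We next turn to deeper systems.

\begin{theorem}\label{th:multi}
Consider an $L$-layer system with $L\ge2$ and $s_1,\dots,s_{L-1}\ge1$. For all integers $d_\ell\in[f_\ell]$, $\ell<L$,
\begin{equation}\label{eq:mlow}
\Gamma\ge\frac{f_L}{f_L+d_1\cdots d_{L-1}}\prod_{\ell=1}^{L-1}\frac{s_\ell\,h_{d_\ell}}{s_\ell+d_\ell}.
\end{equation}
For every rational $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:mup}
\Gamma\le\prod_{\ell=1}^{L-1}\frac{\ln(f_\ell/\varepsilon)}{1-\varepsilon}.
\end{equation}
\end{theorem}

\begin{corollary}\label{co:multi}
(a) Fix $L\ge2$ and $\alpha\in(0,1)$. Let $n_\ell=n$ and $s_\ell=\lfloor\alpha n\rfloor$ for $\ell<L$, and let $f_L\ge n^{L-1}$. Then, as $n\to\infty$,
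\[
\Gamma=(1+o(1))(\ln n)^{L-1}.
\]
(b) There are systems with arbitrarily many workers for which $\Gamma\ge W^{0.13}/2$.
\end{corollary}
\begin{proof}
For (a), take $d_\ell=\lfloor n/\ln n\rfloor$ and $\varepsilon=1/\lceil\ln n\rceil$. For (b), take $n_\ell=48$, $s_\ell=40$ and $d_\ell=8$ for $\ell<L$, with $n_L=8^{L-1}$ and $s_L=0$. Then $W=384^{L-1}$, and (\ref{eq:mlow}) gives $\Gamma\ge\frac12(5h_8/6)^{L-1}$. Finally, $5h_8/6>2.26>384^{0.13}$.
\end{proof}

One may ask for the exact rate of each placement, as in the single-layer case. The last theorem, proved in Appendix~\ref{ap:und}, shows that even the comparison with the cut-set bound cannot be made algorithmic.

\begin{theorem}\label{th:und}
No algorithm decides, given a two-layer system with $s_e=1$ and $s_w=0$ and a placement, whether $R_w^*=1/\kappa$.
\end{theorem}

\section{Superposition Gradient Coding Scheme Design}\label{sec:code}
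In this section, we prove Theorem~\ref{th:two}(a). The scheme runs several concatenated codes, called \textit{levels}, side by side. Each level suits a different replication pattern. A sub-dataset uses whatever dimensions it can reach in each level, and one linear map at the master turns the result into the gradient sum.

We use two standard tools. Let $\MDS(n,s,b)\subseteq(\F^b)^n$ be the direct sum of $b$ Reed--Solomon codes of length $n$ and dimension $n-s$. It has codimension $sb$ and corrects any $s$ erased blocks. Its codewords supported on $r$ given blocks form a subspace of dimension $b(r-s)^+$. The second tool is a generic linear map, as in network coding \cite{koetter}.

\begin{lemma}\label{le:gen}
Let $Y^1,\dots,Y^K$ be subspaces of a finite-dimensional space $Y$, and let $|\F|>Kb$. There is a linear map $Q:Y\to\F^b$ with $\dim Q(Y^k)=\min\{b,\dim Y^k\}$ for all $k$. If every $Y^k$ has dimension at least $b$, then there are linear maps $B_k:\F^b\to Y^k$ such that
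\[
Q\Big(\sum_kB_kz_k\Big)=\sum_kz_k\quad\text{for all }z_1,\dots,z_K\in\F^b .
\]
\end{lemma}
\begin{proof}
For each $k$, the rank condition holds whenever a certain minor does not vanish. This minor is a nonzero polynomial of degree at most $b$ in the entries of $Q$. The product of the $K$ minors has degree less than $|\F|$, so it is nonzero at some $Q$. For the second claim, let $B_k$ be a right inverse of the restriction of $Q$ to $Y^k$.
\end{proof}

\subsection{Encoding Phase}
Fix a rational pair $(R_e,R_w)$ that satisfies (\ref{eq:cut}). We may assume $R_e\le1$, since replacing $R_e$ by $\min\{R_e,1\}$ preserves (\ref{eq:cut}). Define
\[
\sigma_k(t)=\Big(\sum_{i=1}^n\min\{t,a_{ik}\}-s_et\Big)^+ .
\]
Level $j$ has a weight $w_j$ and a threshold $t_j$, both positive and rational. We require the following.

\begin{condition}\label{cond}
For every $k\in[K]$, $\sum_jw_j\sigma_k(t_j)\ge1$.
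\end{condition}

Choose $N$ so that all $c_j=Nw_jR_w$ and $b_j=Nw_jt_j$ are integers. In level $j$, cluster $i$ uses the inner code $C_{ij}=\MDS(m_i,s_w,c_j)$, and the edge nodes use the outer code $O_j=\MDS(n,s_e,b_j)$.

Let $C_{ij}^k$ consist of the words of $C_{ij}$ supported on holders of $\D_k$. Its dimension is $c_j(r_{ik}-s_w)^+\ge Nw_ja_{ik}$. By Lemma~\ref{le:gen}, there is a linear map $A_{ij}:C_{ij}\to\F^{b_j}$ with
\[
\dim A_{ij}(C_{ij}^k)\ge Nw_j\min\{t_j,a_{ik}\}\quad\text{for all }k .
\]
The outer codewords that the holders of $\D_k$ can produce on their own form the space
\[
Y_j^k=O_j\cap\bigoplus_{i=1}^nA_{ij}(C_{ij}^k).
\]
Since $O_j$ has codimension $s_eb_j$, we have $\dim Y_j^k\ge Nw_j\sigma_k(t_j)$. By Condition~\ref{cond}, the subspace $Y^k=\bigoplus_jY_j^k$ of $Y=\bigoplus_jO_j$ has dimension at least $N$. Let $Q$ and $B_k$ be given by Lemma~\ref{le:gen} with $b=N$.

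The block of $B_kg_k$ that belongs to edge node $i$ and level $j$ lies in $A_{ij}(C_{ij}^k)$. We can therefore write it as $A_{ij}x_{ij}^k$, where $x_{ij}^k\in C_{ij}^k$ depends linearly on $g_k$. For every $j$, each worker of cluster $i$ sends its own block of the inner codeword
\[
x_{ij}=\sum_{k=1}^Kx_{ij}^k .
\]
The worker can compute this block, because $x_{ij}^k$ vanishes outside the holders of $\D_k$.

\subsection{Decoding Phase}
Edge node $E_i$ recovers each $x_{ij}\in C_{ij}$ from any $m_i-s_w$ workers and sends the vectors $A_{ij}x_{ij}$. By linearity, these are its blocks of $y=\sum_kB_kg_k\in Y$. The master recovers $y$ from any $n-s_e$ edge nodes and outputs $Qy=g$. Under Condition~\ref{cond}, the scheme thus achieves the rates
\begin{equation}\label{eq:rates}
\Big(\sum_jw_jt_j,\ \ R_w\sum_jw_j\Big).
\end{equation}

\subsection{Optimization of the Levels}\label{sec:levels}
If $s_e=0$, then one level with weight $1$ and threshold $R_e$ satisfies Condition~\ref{cond} and achieves $(R_e,R_w)$.

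In general, let $\tau_k$ be the $(s_e+1)$-th largest of $a_{1k},\dots,a_{nk}$. The $f_e$ smallest of these numbers are at most $\tau_k$, and by (\ref{eq:cut}) their sum is at least $1$. Hence $1/f_e\le\tau_k\le R_e\le1$, and
\begin{equation}\label{eq:sigma}
\sigma_k(t)\ge\begin{cases}t/\tau_k,&t\le\tau_k,\\ 1-s_et,&t\ge\tau_k.\end{cases}
\end{equation}
In the first case, the $s_e$ largest numbers cancel the term $s_et$, and each of the others contributes at least $a_{ik}t/\tau_k$. In the second case, the $f_e$ smallest numbers alone contribute at least $1$. We now give two choices of levels.

\textbf{Choice 1}: Let $t_1<\dots<t_p$ be the distinct values of the $\tau_k$. Put $t_0=0$ and $w_j=(t_j-t_{j-1})/t_j$. The levels with $t_j\le\tau_k$ satisfy $\sum w_jt_j=\tau_k$, so (\ref{eq:sigma}) gives Condition~\ref{cond}. The edge rate is $t_p\le R_e$, and
\begin{equation}\label{eq:ch1}
\sum_jw_j\le1+\ln\frac{\max_k\tau_k}{\min_k\tau_k}.
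\end{equation}
The ratio in (\ref{eq:ch1}) is at most $f_e$. It is also at most $f_w$, since every positive $a_{ik}$ lies between $\min\{R_e,R_w\}$ and $f_w\min\{R_e,R_w\}$.

\textbf{Choice 2}: Let $s_e\ge1$ and $\theta=\min\{R_e,1/s_e\}$. Use a base level with weight $2$ and threshold $\theta/2$. For the other levels, let $t_1<\dots<t_p$ be the distinct values of the $\tau_k$ that exceed $\theta$, and put $t_0=\theta$ and $w_j=(t_j-t_{j-1})/t_j$.

If $\tau_k<\theta/2$, then the base level contributes at least $2(1-s_e\theta/2)\ge1$ to Condition~\ref{cond}. If $\tau_k\ge\theta/2$, then the levels with threshold at most $\tau_k$ contribute at least $\max\{\theta,\tau_k\}/\tau_k\ge1$. The edge rate is at most $R_e$, and the total weight is at most
\[
2+\ln(R_e/\theta)\le2+\ln s_e .
\]

By (\ref{eq:rates}), the better of the two choices proves Theorem~\ref{th:two}(a).

\begin{proof}[Proof of Corollary~\ref{co:load}]
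By Lemma~\ref{le:cut}, every sub-dataset needs at least $\min\sum_ir_i$ holders, and the workers hold at most $nmD$ copies in total. This gives the lower bound. Conversely, take a minimizer and a set of workers with $r_i$ members in cluster $i$. Identify $\W$ with $\mathbb Z_n\times\mathbb Z_m$, and use the $K=nm$ translates of this set as the placement. Each worker then holds $\sum_ir_i$ sub-datasets. All $\tau_k$ are equal, so Choice~1 achieves $(R_e,R_w)$.
\end{proof}

\textbf{Example 1 (continued)}: Start from $(R_e,R_w)=(1,1/s)$. Choice~1 has thresholds $1/s,2/s,4/s,\dots,1$ and weights $1,\frac12,\dots,\frac12$. The total weight is $1+q/2$, which gives the upper bound in (\ref{eq:ex}).

\section{Converse Analysis}\label{sec:conv}
In this section, we show that no code can substantially improve on superposition in the worst case. We first associate two submodular functions with a code. We then prove one inequality for the top layer and one that carries it down by a layer. Together they yield Theorem~\ref{th:two}(b) and (\ref{eq:mlow}).

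\subsection{Submodular Model}
Fix a code with worker rate $R$ in a system of any depth. For $A\subseteq\W$, write $X_A=(X_v)_{v\in A}$ and define
\begin{align*}
\phi(A)&=R|A|+H(X_{\W\setminus A})-H(X_\W),\\
\psi(A)&=R|A|+H(X_{\W\setminus A},g)-H(X_\W).
\end{align*}
For a linear code with messages of exactly $RN$ symbols, $N\phi(A)$ is the rank of the columns that belong to $A$ in a parity-check matrix. We call $A$ \textit{erasable} if some allowed straggler pattern disconnects every worker of $A$ from the master.

\begin{lemma}\label{le:phi}
The functions $\phi$ and $\psi$ have the following properties.
\begin{enumerate}
\item[(P1)] Both are submodular and vanish on $\emptyset$, and all marginals of $\phi$ lie in $[0,R]$.
\item[(P2)] If $A$ is erasable, then $\psi(A)=\phi(A)$.
\item[(P3)] If $A$ contains some $S_k$, then $\psi(A)=\phi(A)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi(A)-\phi(A)=H(g\mid X_{\W\setminus A})$. If $A$ is erasable, then $X_{\W\setminus A}$ determines $g$, which gives (P2). If $A\supseteq S_k$, then $X_{\W\setminus A}$ is a function of the partial gradients other than $g_k$. These are jointly independent of $g$, which gives (P3).

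Submodularity is preserved by complementing the argument and by adding $R|A|$. Clearly $\phi(\emptyset)=0$, and $\psi(\emptyset)=0$ by (P2). Finally, for $v\notin A$,
\[
\phi(\{v\}\mid A)=R-H(X_v\mid X_{\W\setminus(A\cup\{v\})})\in[0,R].\qedhere
\]
\end{proof}

\textbf{Example 1 (continued)}: Fix intervals $\alpha,\beta$ of length $t$. Let $A$ contain the workers with index in $\alpha$ under all left nodes, and let $B$ contain those with index in $\beta$ under all right nodes. For $i\in\{0,d,\dots,s-d\}$, let $P$ be the part of $A$ under the first $i$ nodes, and let $G$ be its part under the next $d$ nodes. Let $T$ be the union of $P$ and the part of $B$ under the first $s-i$ right nodes. The sets $P\cup G$ and $T$ are erasable, and $T\cup G$ is one of the $S_k$. Hence
\begin{align*}
\phi(G\mid P)&=\psi(G\mid P)\ge\psi(G\mid T)\\
&=\phi(G\mid T)+1\ge\phi(G\mid P\cup B)+1 .
\end{align*}
Summing over the $t$ values of $i$ gives $\phi(A)\ge\phi(A\mid B)+t$, that is,
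\begin{equation}\label{eq:ex2}
\phi(A\mid B)+\phi(B\mid A)\le\phi(A\cup B)-t .
\end{equation}

Let $\Phi_t$ be the average of $\phi(A\cup B)$ over all pairs of intervals of length $t$. For a random pair of intervals of length $2t$, split each interval into its two halves in random order. This splits the corresponding sets as $A'\cup A''$ and $B'\cup B''$, and the value of $\phi$ on their union is at most
\[
\phi(A'\cup B')+\phi(A''\mid B')+\phi(B''\mid A').
\]
Each term involves a uniformly random pair of intervals of length $t$. So (\ref{eq:ex2}) gives $\Phi_{2t}\le2\Phi_t-t$, and $\Phi_t/t$ drops by at least $1/2$ in each of the $q$ doublings. Also $\Phi_s\ge s$ by (\ref{eq:ex2}). Therefore $1+q/2\le\Phi_1\le2sR$, which is the lower bound in (\ref{eq:ex}).

\subsection{A Symmetric Placement}
To obtain the sharp constant, we use all replication patterns at once. Consider an $L$-layer system, and fix an integer $U\in[f_L]$. Choose $t_\ell\in[f_\ell]$ with $t_1\cdots t_L\ge U$. Select $s_1+t_1$ children of the master, then $s_2+t_2$ children of each selected node, and so on down to the workers. The placement $\mathcal S_U$ has one sub-dataset for every set of workers that can be obtained in this way.

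This placement has $\kappa\ge U$. It is invariant under the automorphisms of the tree, so all workers have the same load. The family of erasable sets is invariant too. Averaging $\phi$ and $\psi$ over all automorphisms therefore preserves (P1)--(P3). \textit{For the rest of this section, $\phi$ and $\psi$ denote these averages.}

The first inequality says that the average increment of $\phi$ over the top-layer nodes must exceed the last increment.

\begin{lemma}\label{le:top}
Let $s,d\ge1$ and $a\ge s+d$. Let $x$ and $y$ be concave sequences on $\{0,\dots,a\}$ that agree on $\{0,\dots,s\}$ and satisfy $y(s+d)=x(s+d)+1$. Then
\[
\frac{x(a)-x(0)}a-\big(x(a)-x(a-1)\big)\ge\frac{s}{ad}.
\]
\end{lemma}
\begin{proof}
Every increment of $x$ is at least $\lambda=x(a)-x(a-1)$. By the concavity of $y$,
\begin{align*}
x(s)-x(s-1)&=y(s)-y(s-1)\ge\frac{y(s+d)-y(s)}d\\
&=\frac{x(s+d)-x(s)+1}d\ge\lambda+\frac1d .
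\end{align*}
So the first $s$ increments of $x$ are at least $\lambda+1/d$, and $x(a)-x(0)\ge a\lambda+s/d$.
\end{proof}

More generally, let $F$ be a submodular function on the subsets of $V$ that is invariant under a transitive permutation group of $V$. We put
\begin{align*}
\lambda(F)&=F(V)-F(V\setminus\{v\}),\\
\delta(F)&=\frac{F(V)-F(\emptyset)}{|V|}-\lambda(F).
\end{align*}
The number $\lambda(F)$ does not depend on $v$ and is the smallest marginal of $F$. In particular, $\delta(F)\ge0$. The next lemma shows that the values of $\delta$ obtained in one layer, for different numbers $t$ of children, add up in the layer below.

\begin{lemma}\label{le:down}
Let $s\ge0$ and $d\ge1$, and let $F$ be submodular on the subsets of $V\times[s+d]$. Suppose that $F$ is invariant under every permutation of each single fiber $\{v\}\times[s+d]$, and under a transitive permutation group of $V$. For $t\in[d]$ and $A\subseteq V$, define
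\begin{align}
F_t(A)&=F\big((V\times[s])\cup(A\times[s+t])\big),\label{eq:Ft}\\
u(t)&=\frac{F_t(V)-F_t(\emptyset)}{t|V|}.\nonumber
\end{align}
Then each $F_t$ is submodular and invariant under the same group of $V$, and
\begin{align}
u(t)-u(t+1)&\ge\frac{\delta(F_t)}{t(t+1)}\qquad(t<d),\label{eq:d1}\\
u(d)-\lambda(F)&\ge\frac{\delta(F_d)}d,\label{eq:d2}\\
\delta(F)&\ge\frac s{s+d}\big(u(1)-\lambda(F)\big).\label{eq:d3}
\end{align}
\end{lemma}
\begin{proof}
The set in (\ref{eq:Ft}) respects unions and intersections in $A$, so $F_t$ is submodular. Its invariance is immediate. By definition, $\delta(F_t)=tu(t)-\lambda(F_t)$.

Fix $v\in V$. The number $\lambda(F_t)$ is the sum of the $t$ marginals of $F$ obtained by adding $(v,s+1),\dots,(v,s+t)$ in turn, when the rest of $V\times[s+t]$ is present. For $t=d$, this gives $\lambda(F_d)\ge d\lambda(F)$, which is (\ref{eq:d2}).

Let $t<d$. By fiber invariance, none of these $t$ marginals changes if the element being added is replaced by $(v,s+t+1)$. By submodularity, each is then at least the marginal of $(v,s+t+1)$ over $V\times[s+t]$. This last marginal is therefore at most $\lambda(F_t)/t$. Adding the elements $(v,s+t+1)$ for all $v$, and using submodularity again, we get
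\[
(t+1)u(t+1)-tu(t)\le\frac{\lambda(F_t)}t=u(t)-\frac{\delta(F_t)}t .
\]
This is (\ref{eq:d1}).

Finally, the sequence $j\mapsto F(V\times[j])$ is concave, by submodularity and fiber invariance. Its $(s+1)$-th increment is $|V|u(1)$, so its first $s$ increments are at least this large. Its other $d$ increments are at least $|V|\lambda(F)$. Summing the increments gives (\ref{eq:d3}).
\end{proof}

\subsection{Analysis of Two-Layer Systems}
We now prove Theorem~\ref{th:two}(b), using the placement $\mathcal S_\mu$. The pair $(1,1/\mu)$ satisfies (\ref{eq:cut}), since $t_1\min\{1,t_2/\mu\}\ge1$ whenever $t_1t_2\ge\mu$.

Write $s=s_e$. For $t\in[\mu]$ and $0\le a\le s+\mu$, let
\[
x_t(a)=\phi\big(([n]\times[s_w])\cup([a]\times[s_w+t])\big),
\]
and define $y_t(a)$ in the same way from $\psi$. Both sequences are concave in $a$, by submodularity and symmetry. Put $d(t)=\lceil\mu/t\rceil\le\mu$. By (P2), the sequences agree for $a\le s$. By (P3), $y_t(s+d(t))=x_t(s+d(t))+1$. For $a\ge1$, define
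\begin{align*}
u(a,t)&=\frac{x_t(a)-x_t(0)}{at},\\
e(a,t)&=u(a,t)-\frac{x_t(a)-x_t(a-1)}t .
\end{align*}
Set $u(a,\mu+1)=0$. Let $\omega_t=1/(t+1)$ for $t<\mu$, and let $\omega_\mu=1$. We have three relations:
\begin{gather}
u(a,t)\ge u(a,t+1)+\omega_te(a,t),\label{eq:r1}\\
u(a,t)=u(a-1,t)-\frac{e(a,t)}{a-1}\qquad(a\ge2),\label{eq:r2}\\
e(s+d(t),t)\ge\theta_t:=\frac{s}{s+d(t)}\cdot\frac1{t\,d(t)}.\label{eq:r3}
\end{gather}
For (\ref{eq:r1}), apply (\ref{eq:d1}) and (\ref{eq:d2}) to the function $F(B)=\phi\big(B\cup(([n]\setminus[a])\times[s_w])\big)$ on $[a]\times[s_w+\mu]$. It has $F_t(A)=x_t(|A|)$, $\delta(F_t)=te(a,t)$ and $\lambda(F)\ge0$. Relation (\ref{eq:r2}) follows from the definitions, and (\ref{eq:r3}) is Lemma~\ref{le:top}. Note that $\theta_t\le1/\mu$.

We claim that, for $t\in[\mu]$ and $s+d(t)\le a\le s+\mu$,
\begin{equation}\label{eq:claim}
u(a,t)\ge\sum_{j=t}^\mu\omega_j\theta_j-\frac{h_{a-1}-h_s}\mu .
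\end{equation}
We use downward induction on $t$ and, for fixed $t$, upward induction on $a$.

\textbf{Case 1} ($e(a,t)\ge\theta_t$): If $t=\mu$, the claim follows from (\ref{eq:r1}) and $h_{a-1}\ge h_s$. If $t<\mu$, it follows from (\ref{eq:r1}) and the claim for $(a,t+1)$, which is available because $d(t+1)\le d(t)$.

\textbf{Case 2} ($e(a,t)<\theta_t$): By (\ref{eq:r3}), we have $a>s+d(t)$. By (\ref{eq:r2}), $u(a,t)\ge u(a-1,t)-\frac1{\mu(a-1)}$, and the claim follows from the claim for $(a-1,t)$.

Now take $t=1$ and $a=s+\mu$ in (\ref{eq:claim}). We have $u(a,1)\le R$ by (P1), and $h_{s+\mu-1}-h_s\le\ln2$ since $\mu\le s$. Hence
\begin{equation}\label{eq:almost}
\mu R\ge\sum_{t=1}^\mu\omega_t\mu\theta_t-\ln2 .
\end{equation}
The bounds $d(t)\le2s/t$ and $t\,d(t)\le\mu+t-1$ give
\[
\mu\theta_t\ge\frac t{t+2}\cdot\frac\mu{\mu+t-1}\ge1-\frac2{t+2}-\frac{t-1}{\mu+t-1}.
\]
So the terms with $t<\mu$ in (\ref{eq:almost}) add up to at least
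\[
(h_\mu-1)-\frac{\mu-1}{\mu+1}-\sum_{t=2}^{\mu-1}\frac1{\mu+t-1},
\]
where the last sum is at most $\ln2$. The term with $t=\mu$ equals $s/(s+1)\ge\mu/(\mu+1)$. Since $h_\mu\ge\ln\mu+1/2$, we conclude that
\[
\mu R\ge h_\mu-1-2\ln2>\ln\mu-2 .
\]
This proves Theorem~\ref{th:two}(b), and hence $\Gamma\ge\ln\mu-2$. Part (a), applied to the pair $(1,1/\kappa)$, gives $\Gamma\le\ln\mu+2$.

\subsection{Analysis of Multi-Layer Systems}
We next prove (\ref{eq:mlow}). Put $U=d_L=f_L$ and use the placement $\mathcal S_U$. Let
\[
V_\ell=[s_1+d_1]\times\dots\times[s_\ell+d_\ell].
\]
These sets are the layers of a subtree. We restrict $\phi$ and $\psi$ to the subsets of $V_L$. The restrictions are invariant under all automorphisms of the subtree.

Let $T_1,\dots,T_L$ be independent random variables, with $T_\ell\in[d_\ell]$ and
\[
\Pr(T_\ell\ge t)=1/t\quad\text{for }t\in[d_\ell].
\]
Then $\mathbb ET_\ell=h_{d_\ell}$. The probabilities $\Pr(T_\ell=t)$ are exactly the coefficients in (\ref{eq:d1}) and (\ref{eq:d2}). For an invariant submodular function $F$ on $V_\ell=V_{\ell-1}\times[s_\ell+d_\ell]$, summing these inequalities gives
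\[
u(1)-\lambda(F)\ge\mathbb E\,\delta(F_{T_\ell}).
\]
For $\ell=L$ and $F=\phi$, the left-hand side is at most $R$ by (P1). For $2\le\ell<L$, we combine the inequality with (\ref{eq:d3}) and get
\[
\delta(F)\ge\frac{s_\ell}{s_\ell+d_\ell}\,\mathbb E\,\delta(F_{T_\ell}).
\]

Let $\phi^\circ$ and $\psi^\circ$ be the functions on $V_1$ obtained from $\phi$ and $\psi$ by applying (\ref{eq:Ft}) with $T_L,T_{L-1},\dots,T_2$ in turn. Each intermediate function is invariant under the automorphisms of the remaining layers, so the inequalities can be chained:
\begin{equation}\label{eq:chain}
R\ge\mathbb E\,\delta(\phi^\circ)\prod_{\ell=2}^{L-1}\frac{s_\ell}{s_\ell+d_\ell}.
\end{equation}

Fix $T_2,\dots,T_L$. For $A\subseteq V_1$, the numbers $\phi^\circ(A)$ and $\psi^\circ(A)$ are the values of $\phi$ and $\psi$ on the same set $\Lambda(A)$ of workers, and they are concave functions of $|A|$. By (\ref{eq:Ft}), every worker $(i_1,\dots,i_L)\in\Lambda(A)$ has $i_1\in A$, or $i_\ell\le s_\ell$ for some $\ell\ge2$. Thus $\Lambda(A)$ is erasable when $|A|\le s_1$. Moreover,
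\[
\Lambda(A)\supseteq A\times[s_2+T_2]\times\dots\times[s_L+T_L].
\]
Put $\Delta=\lceil U/(T_2\cdots T_L)\rceil$. If $\Delta\le d_1$ and $|A|=s_1+\Delta$, then the product on the right is one of the $S_k$. In that case, Lemma~\ref{le:top} gives $\delta(\phi^\circ)\ge s_1/((s_1+d_1)\Delta)$. If $\Delta>d_1$, we still have $\delta(\phi^\circ)\ge0$. In both cases,
\[
\delta(\phi^\circ)\ge\frac{s_1}{s_1+d_1}\Pr(T_1\ge\Delta\mid T_2,\dots,T_L).
\]
Substituting this into (\ref{eq:chain}) yields
\[
R\ge\Pr(T_1\cdots T_L\ge U)\prod_{\ell=1}^{L-1}\frac{s_\ell}{s_\ell+d_\ell}.
\]

Finally, let $Z=T_1\cdots T_{L-1}$. Conditioning on $Z$ gives
\begin{align*}
\Pr(ZT_L\ge U)&=\mathbb E\frac1{\lceil U/Z\rceil}\ge\mathbb E\frac Z{U+Z}\\
&\ge\frac{h_{d_1}\cdots h_{d_{L-1}}}{U+d_1\cdots d_{L-1}}.
\end{align*}
Since $\kappa\ge U=f_L$, this proves (\ref{eq:mlow}). The upper bound (\ref{eq:mup}) is proved in Appendix~\ref{ap:multi}.

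\section{Related Works}\label{sec:rel}
Gradient coding was introduced by Tandon et al.\ \cite{tandon}. Ye and Abbe \cite{ye} added communication cost to the trade-off, and Jahani-Nezhad and Maddah-Ali \cite{jahani} solved the single-layer problem for arbitrary placements. Reisizadeh et al.\ \cite{reisizadeh} composed gradient codes along a tree, and Prakash et al.\ \cite{prakash} studied aggregation through helper nodes over straggling links.

Our model is that of Tang et al.\ \cite{tang}. The closest result is the concatenated code of Gholami et al.\ \cite{gholami}, which also tolerates adversarial nodes. Zhang et al.\ \cite{zhang} added security constraints to that setting for reliable edge nodes. The rates in both works depend on the placement through the minimum replication numbers in the two layers. Example~1 shows that these numbers do not determine the optimum. Table~\ref{tab} compares the results.

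\begin{table*}[t]
\caption{Communication Results for Gradient Coding.}\label{tab}
\centering
\begin{tabular}{c c c l}
\hline
Ref. & Layers & Placement & Worker rate\\
\hline
\cite{jahani} & 1 & Arbitrary & Equal to the cut-set bound\\
\cite{tang} & 2 & Designed & One full gradient\\
\cite{gholami} & 2 & Arbitrary & Meets the cut-set bound for regular placements; off the optimum by order $s/\log s$ in Example 1\\
Theorem~\ref{th:two} & 2 & Arbitrary & Worst-case gap within $2$ of $\ln\mu$ for equal clusters\\
Corollary~\ref{co:multi}(a) & $L$ & Arbitrary & Worst-case gap $(1+o(1))(\ln n)^{L-1}$ in the stated regime\\
\hline
\end{tabular}
\end{table*}

Several of our tools come from secret sharing. Lemma~\ref{le:phi} treats $g$ as a secret that the survivors can recover and that the non-holders of any sub-dataset cannot. For linear codes, this view corresponds to the share conversion of Cramer, Damg{\aa}rd and Ishai \cite{cramer}. Bounding share sizes by submodularity is a classical method, used notably by Csirmaz \cite{csirmaz}. Passing to the dual polymatroid appears in the work of Mart\'i-Farr\'e and Padr\'o \cite{marti}. Inequality (\ref{eq:d1}) is a quantitative form of Han's inequality \cite{han}, and superposing codes of different strengths is familiar from multilevel diversity coding \cite{yeungzhang}.

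Cui, Ho and Kliewer \cite{cui} showed that the cut-set bound can fail in secure network coding with restricted wiretap sets. Li \cite{li} proved that network coding in general networks is undecidable. Theorem~\ref{th:und} concerns a tree of depth two that computes a single sum. Its proof is a reduction from the matroid problems shown to be undecidable by K\"uhne and Yashfe \cite{kuhne} and Yashfe \cite{yashfe}.

\section{Conclusion}\label{sec:end}
We have shown that straggling edge nodes create a communication cost that counting replicas does not reveal. For two layers with equal clusters, the worst-case factor over the cut-set bound is $\ln\mu$ up to an additive constant, and a superposition code attains it. The factors of successive layers multiply. In two layers with equal clusters, the loss disappears when the placement can be designed, which gives the exact trade-off with computational load. For a prescribed placement, it is undecidable whether there is any loss. Open questions include the exact exponent of the gap in deep systems, how well $R_w^*$ can be approximated for an individual placement, and the numerical conditioning of the real codes, which we have not analyzed.

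\appendices
\section{Proof of the Upper Bound in Theorem~\ref{th:multi}}\label{ap:multi}
For a worker $v$, let $\kappa_v(k)=1$ if $v\in S_k$, and let $\kappa_v(k)=0$ otherwise. For a node $v$ of layer $\ell-1$, let $\kappa_v(k)$ be the sum of the $f_\ell$ smallest values among its children. This is the least number of holders of $\D_k$ that remain connected to $v$, so $\min_k\kappa_v(k)=\kappa$ at the master. Put
\[
\gamma_\ell=\prod_{j=\ell}^{L-1}\frac{\ln(f_j/\varepsilon)}{1-\varepsilon},\qquad\gamma_L=1 .
\]

\begin{lemma}\label{le:rec}
Let $v$ be a node of layer $\ell-1$, let $\theta>0$ be rational, and let $\mathcal K$ be a set of indices $k$ with $\kappa_v(k)\ge\theta$. Suppose that the holders of $\D_k$ know a vector $z_k\in\F^b$ for each $k\in\mathcal K$. If $b$ is a multiple of a suitable integer and $\F$ is large enough, then $v$ can recover $\sum_{k\in\mathcal K}z_k$ under every straggler pattern by a linear code in which each worker sends at most $\gamma_\ell b/\theta$ symbols.
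\end{lemma}
\begin{proof}
We may assume $\mathcal K\ne\emptyset$, and we use downward induction on $\ell$. For $\ell=L$, each $k\in\mathcal K$ has at least $s_L+\theta$ holders under $v$. The words of $\MDS(n_L,s_L,b/\theta)$ supported on these holders form a space $Y^k$ of dimension at least $b$. With the maps of Lemma~\ref{le:gen}, the workers send the blocks of $\sum_kB_kz_k$. Node $v$ corrects the erasures and applies $Q$.

Now let $\ell<L$, and put $t_0=\varepsilon\theta/f_\ell$. Consider the numbers $\min\{\theta,\kappa_{v'}(k)\}$, where $v'$ is a child of $v$ and $k\in\mathcal K$. Let $t_1<\dots<t_p$ be their distinct values above $t_0$. Define
\[
b_j=\frac{b(t_j-t_{j-1})}{(1-\varepsilon)\theta},\qquad Y=\bigoplus_{j=1}^p\MDS(n_\ell,s_\ell,b_j).
\]
Let $Y^k$ consist of the words of $Y$ whose $j$-th component is supported on the children with $\kappa_{v'}(k)\ge t_j$, for every $j$. Let $\nu_k(t)$ be the number of children with $\kappa_{v'}(k)\ge t$. This number is constant on each interval $(t_{j-1},t_j]$ and vanishes on $(t_p,\theta]$. Hence
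\[
\dim Y^k=\frac b{(1-\varepsilon)\theta}\int_{t_0}^\theta(\nu_k(t)-s_\ell)^+\,dt .
\]
The integral over $[0,\theta]$ equals the sum of the $f_\ell$ smallest numbers $\min\{\theta,\kappa_{v'}(k)\}$, which is at least $\theta$. The integral over $[0,t_0]$ is at most $f_\ell t_0=\varepsilon\theta$. So $\dim Y^k\ge b$, and Lemma~\ref{le:gen} provides $Q$ and the $B_k$.

It remains for each child $v'$ to obtain its blocks of $\sum_kB_kz_k$, since $v$ can then correct $s_\ell$ erasures and apply $Q$. The $j$-th block of $v'$ is a sum of vectors of length $b_j$, one for each $k\in\mathcal K$ with $\kappa_{v'}(k)\ge t_j$. The holders of $\D_k$ can compute the vector indexed by $k$. By induction, this block costs each worker under $v'$ at most $\gamma_{\ell+1}b_j/t_j$ symbols. The total cost per worker is at most
\[
\frac{\gamma_{\ell+1}b}{(1-\varepsilon)\theta}\sum_{j=1}^p\frac{t_j-t_{j-1}}{t_j}\le\frac{\gamma_{\ell+1}b}{(1-\varepsilon)\theta}\ln\frac\theta{t_0}=\frac{\gamma_\ell b}\theta .
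\]
The construction places only finitely many divisibility conditions on $b$.
\end{proof}

Applying Lemma~\ref{le:rec} to the master with $\theta=\kappa$ and $z_k=g_k$ gives $R_w^*\le\gamma_1/\kappa$, which is (\ref{eq:mup}).

\section{Proof of Theorem~\ref{th:und}}\label{ap:und}
Let $M$ be a matroid on a ground set $\Omega$ with rank function $r$. It is \textit{almost multilinear} if $r$ is a limit of functions $A\mapsto\frac1c\dim\sum_{e\in A}Z_e$, where $c$ is a positive integer and the $Z_e$ are finite-dimensional subspaces of a vector space. It is \textit{almost entropic} if $r$ lies in the closure of the set of joint entropy functions of random variables indexed by $\Omega$. We use three known results.
\begin{enumerate}
\item[(F1)] There is a finitely presented group with undecidable word problem, and an algorithm that maps each word to a finite family of matroids, with the following properties. If the word is nontrivial, then some member of the family is almost multilinear. If the word is trivial, then no member is almost entropic. This is the reduction in \cite[Section~7]{yashfe}, whose first property is from \cite{kuhne}.
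\item[(F2)] The closure of the set of entropy functions is a convex cone \cite[Chapter~15]{yeung}.
\item[(F3)] The rank function of a finite family of vectors over any field is also realized over some finite field \cite{rado}. By choosing bases, the same holds for families of subspaces. With (F2), it follows that their rank functions lie in the closed entropy cone.
\end{enumerate}

\begin{lemma}\label{le:red}
Given a nonempty matroid $M$ without coloops, one can compute a two-layer system with $s_e=1$ and $s_w=0$, and a placement, with the following properties. If $M$ is almost multilinear, then $R_w^*=1/\kappa$. If $R_w^*=1/\kappa$, then $M$ is almost entropic.
\end{lemma}
\begin{proof}
The dual matroid $M^*$ has no loops, and its rank function is
\[
r^*(A)=|A|-r(\Omega)+r(\Omega\setminus A).
\]
Let $U=r^*(\Omega)\ge1$. Take $U+1$ clusters, numbered $0,\dots,U$, each a copy of $\Omega$. Write $e^i$ and $A^i$ for the copies of $e$ and $A$ in cluster $i$. The placement has two types of holder sets:
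\begin{enumerate}
\item[(i)] $B^0\cup B^1$, for each basis $B$ of $M^*$;
\item[(ii)] $A^0\cup\{e^1,\dots,e^U\}$, for each nonempty $A\subseteq\Omega$ and each $e$ in the closure of $A$ in $M^*$.
\end{enumerate}
Removing the cluster with the most holders leaves exactly $U$ holders in each case, so $\kappa=U$.

\textit{From subspaces to codes.} Suppose that $M$ is almost multilinear. Write $Z_A=\sum_{e\in A}Z_e$, and take a sequence of families with $\dim Z_A=c(r(A)+o(1))$. By (F3) and a field extension, each family may be taken over a finite field that is as large as we need. After increasing $c$ by a factor $1+o(1)$, we may assume $\dim Z_e\le c$ for all $e$.

Form a matrix that has, for each $e$, a block of $c$ columns spanning $Z_e$. Let $C\subseteq(\F^c)^\Omega$ be its row space, and let $P$ be the quotient map of $(\F^c)^\Omega$ by $C$. Let $P_A$ be the image under $P$ of the vectors supported on the blocks in $A$. The words of $C$ with this support form a space of dimension $\dim Z_\Omega-\dim Z_{\Omega\setminus A}$. Hence
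\[
\dim P_A=c|A|-\dim Z_\Omega+\dim Z_{\Omega\setminus A}=c(r^*(A)+o(1)).
\]

Each worker sends $c$ symbols, and each edge node applies $P$ to the vector that it receives. The outer code $Y$ consists of the tuples $(y_0,\dots,y_U)$ with sum zero, so it corrects one erasure. Suppose that the holders of $\D_k$ in cluster $i$ are the copy of $A_i\subseteq\Omega$. They can produce every word of $Y^k=Y\cap\bigoplus_iP_{A_i}$, and
\[
\dim Y^k=\sum_i\dim P_{A_i}-\dim P_{\cup_iA_i}=c(U+o(1))
\]
for both types of holder sets. Apply Lemma~\ref{le:gen} with $b=N=\min_k\dim Y^k$, and encode and decode as in Section~\ref{sec:code}. The worker rate $c/N$ tends to $1/U$, so $R_w^*=1/U$.

\textit{From codes to entropies.} Suppose that there are codes with worker rates $R\to1/U$. Let $\phi$ and $\psi$ be the functions of Lemma~\ref{le:phi}, without averaging. Along a subsequence, $\phi/R$ converges to a monotone submodular function $\rho$ with $\rho(\emptyset)=0$ and marginals at most $1$. Every subset of one cluster is erasable. So the subadditivity of $\psi$, with (P2) and (P3), gives $\phi(S_k)+1\le\sum_i\phi(S_k\cap\Omega^i)$. In the limit,
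\begin{equation}\label{eq:tight}
\sum_{i=0}^U\rho(S_k\cap\Omega^i)-\rho(S_k)\ge U\quad\text{for all }k .
\end{equation}

For a set of type (ii), (\ref{eq:tight}) forces $\rho(\{e^1\})=1$ and $\rho(\{e^1\}\mid A^0)=0$. With $A=\{e\}$, this gives $\rho(\{e^0,e^1\})\le1$, and hence $\rho(\{e^0\}\mid\{e^1\})=0$. Consequently, $\rho(\{e^0\}\mid A^0)=0$ whenever $e$ is in the closure of $A$ in $M^*$. For a set of type (i), (\ref{eq:tight}) gives $\rho(B^0)\ge U=|B|$. Hence $\rho(I^0)=|I|$ for every independent set $I$ of $M^*$. Applying these two facts to a maximal independent subset of $A$, we get $\rho(A^0)=r^*(A)$ for all $A\subseteq\Omega$.

By the definition of $\phi$,
\[
\frac{H(X_{A^0}\mid X_{\W\setminus\Omega^0})}R=|A|-\frac{\phi(\Omega^0)}R+\frac{\phi(\Omega^0\setminus A^0)}R .
\]
The right-hand side tends to $|A|-r^*(\Omega)+r^*(\Omega\setminus A)=r(A)$. As a function of $A$, the left-hand side lies in the closed entropy cone. For finite $\F$, this follows from (F2), because a conditional entropy function is an average of entropy functions. For $\F=\mathbb R$, it follows from (F3), applied in a quotient space. Therefore $M$ is almost entropic.
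\end{proof}

Suppose now that an algorithm decides whether $R_w^*=1/\kappa$. Given a word, compute the family in (F1) and delete all coloops from its members. A coloop is a direct summand of rank one, so its deletion affects neither almost multilinearity nor almost entropicity. If a member becomes empty, then it was a free matroid, hence almost entropic, and the word is nontrivial. Otherwise, apply Lemma~\ref{le:red} to every member. By (F1), the word is nontrivial if and only if $R_w^*=1/\kappa$ for one of the resulting placements. This would decide the word problem, a contradiction. Theorem~\ref{th:und} follows.

\end{document}
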